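\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\smallmat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\title{\bf Design of Marx generators\\ with almost linear bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the lossless $n$-stage Marx generator with identical storage capacitors and inductors. This network delivers all its energy to the load in half a fundamental period when its $n$ parasitic capacitors place the other $n$ resonances at even harmonics. The highest of these harmonics is at least $2n$. We show that, for every $\varepsilon>0$ and all sufficiently large $n$, there is an exact design with positive capacitors whose harmonics are all at most $n^{1+\varepsilon}$. The optimal growth exponent is therefore one. The harmonics are selected by the construction and are not prescribed in advance. We also show that, for some absolute $\delta>0$ and all large $n$, every design uses a harmonic of size at least $(2+\delta)n$. The upper bound comes from a multiscale choice of the capacitors and a sampling inequality for squared eigenfunctions. Whether $O(n)$ can be achieved is left open.
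\end{abstract}

\section{Introduction}

A Marx generator produces a high voltage pulse by charging capacitors separately and discharging them in series. Compact generators are modelled by an $LC$ ladder with a parasitic capacitor between each stage and the ground. Buchenauer \cite{Buc} observed that these capacitors need not trap any energy: the transfer to the load is complete if they tune the resonances of the ladder to even multiples of the fundamental frequency. Following \cite{Zac}, Galeani, Henrion, Jacquemard and Zaccarian \cite{GHJZ} expressed this condition as the assignment of the spectrum of $BF$, where $B$ is a fixed tridiagonal matrix and $F$ is diagonal. For the harmonics $2,4,\dots,2n$ they computed all real solutions up to $n=6$ stages and reported numerical solutions for $n=7,8$. They conjectured that the complex solutions are always finite in number and that one of them is real.

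The design question behind this conjecture is how low the harmonics can be kept as the generator grows. The highest harmonic, which we call the bandwidth, is the frequency up to which the lumped model must be trusted. It also determines the size of the smallest capacitor. This paper finds the growth exponent of the least possible bandwidth.

Assigning the spectrum of $BF$ is a multiplicative inverse eigenvalue problem \cite{CG}. Friedland \cite{Fri} proved that, if no principal minor of $B$ vanishes, every spectrum is attained by at least one and at most $n!$ complex diagonal matrices. This settles the finiteness conjecture, but it does not produce real solutions. The classical conditions for real solvability, which go back to Hadeler \cite{Had}, ask the target eigenvalues to be well separated in comparison with the off-diagonal entries. Here the off-diagonal entries of $B$ are comparable with the diagonal ones, and at almost linear bandwidth most relative gaps are at most of order $(\log n)/n$. In the mechanical analogue of the ladder, chains with commensurate frequencies are known for every length \cite{VS,Vai,SVZ}. Those constructions tune both masses and springs, which makes the inverse theory of Jacobi matrices available. In the Marx problem the springs are fixed, and there are exactly as many unknowns as equations. We know of no published bound on the growth of the bandwidth in this setting.

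The paper makes three contributions: A) exact designs of bandwidth $n^{1+o(1)}$, which is the main result; B) a lower bound $(2+\delta)n$ for large $n$; C) a family of ladders on which the linearized assignment problem can be inverted with only logarithmic losses. The theorems are stated in Section~\ref{sec:design}. The family is built in Sections~\ref{sec:block} and~\ref{sec:multi}, and the theorems are proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} discusses what remains open.

Several familiar ideas enter the proof. Linearization through products of eigenfunctions goes back to Borg \cite{Bor}. Prescribing the eigenvalues of localized, mutually nonresonant modes follows Craig \cite{Cra} and P\"oschel \cite{Pos}. Closed spectral gaps of periodic chains are studied in \cite{ACF}. We also use Wegner's averaging argument \cite{Weg} and, as is customary for real inverse eigenvalue problems, Brouwer's theorem. All the estimates that we need are proved below.

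\medskip
{\bf Notation}: $\sigma(A)$ is the set of eigenvalues of $A$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$. We write $a\lesssim b$ if $a\le(\log n)^Cb$ for all large $n$, where $C$ depends only on the integer $h$ fixed in Section~\ref{sec:multi}, and $a\approx b$ if $a\lesssim b\lesssim a$.

\section{Marx generator design}
\label{sec:design}

\subsection{Circuit description and problem statement}

We use the network of \cite{Buc,GHJZ}. Stage $k$ has a storage capacitor $c$ in series with an inductor $\ell$, followed by a parasitic capacitor $c_k$ to ground. The load branch has inductance $n\ell$ and capacitance $c/n$. The fundamental frequency is $\omega_0=(\ell c)^{-1/2}$. Set
\[
B=\smallmat{2&-1&&\\-1&\ddots&\ddots&\\&\ddots&2&-1\\&&-1&\frac{n+1}{n}}\in\RR^{n\times n},
\qquad F=\diag(c/c_1,\dots,c/c_n).
\]
We call a positive diagonal matrix $F$ a \emph{design} if
\begin{equation}\label{eq:assign}
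\sigma(BF)=\{\alpha_1^2-1,\dots,\alpha_n^2-1\}
\end{equation}
for some positive even integers $\alpha_1<\dots<\alpha_n$. Suppose that the storage capacitors start at a common voltage $v_\circ\neq0$ and that all other voltages and currents start at zero. By \cite[Theorem~1]{GHJZ}, a design then moves all the energy to the load capacitor at time $\pi/\omega_0$.

\begin{problem}
Let $\alpha^*(n)$ be the least value of $\alpha_n$ over all designs with $n$ stages. Determine the growth of $\alpha^*(n)$.
\end{problem}

\begin{remark}
Condition \eqref{eq:assign} is also necessary for complete transfer at that time. With $c=\ell=1$, the circuit equations in \cite[Section~5.1]{GHJZ} give
\[
\ddot v=-(I+FB)v+v_\circ Fe_n,\qquad v(0)=\dot v(0)=0,
\]
for the vector $v$ of parasitic voltages. No eigenvector of $FB$ has a zero last entry, so every mode is excited. Hence $v(\pi)=0$ forces $\cos(\pi\sqrt{1+\lambda})=1$ for all $\lambda\in\sigma(BF)$.
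\end{remark}

\subsection{Main results}

Clearly $\alpha^*(n)\ge2n$. The following theorem shows that the exponent in this bound is correct. It uses no arithmetic property of the even integers.

\begin{theorem}\label{th:upper}
For every $\varepsilon>0$ there is $n_0$ with the following property. Let $n\ge n_0$, and let $\Omega\subset(0,\infty)$ meet every subinterval of $(0,\infty)$ of length $3$. Then there is a positive diagonal matrix $F$ such that
\[
\sigma(BF)\subset\{\omega^2:\ \omega\in\Omega,\ \omega\le n^{1+\varepsilon}\}.
\]
In particular, the choice $\Omega=\{\sqrt{\alpha^2-1}:\alpha=2,4,6,\dots\}$ gives $\alpha^*(n)=n^{1+o(1)}$.
\end{theorem}

The constant in the bound $\alpha^*(n)\ge 2n$, on the other hand, is not correct.

\begin{theorem}\label{th:lower}
There is $\delta>0$ such that $\alpha^*(n)\ge(2+\delta)n$ for all sufficiently large $n$.
\end{theorem}

Thus every large design skips a positive proportion of the even harmonics below its bandwidth. In particular, the real solution conjectured in \cite{GHJZ} does not exist for $\alpha_j=2j$ when $n$ is large.

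\begin{remark}
Since $B_{kk}\ge1$ and $\|B\|\le4$, every design satisfies
\[
\frac{1}{\alpha_n^2-1}\le\min_k\frac{c_k}{c}\le\frac{4}{\alpha_n^2-1}.
\]
By Theorem~\ref{th:upper}, the best possible size of the smallest parasitic capacitor is therefore $c\,n^{-2-o(1)}$.
\end{remark}

\subsection{An equivalent formulation}

A \emph{string} is a bounded open interval $I$ carrying finitely many positive point masses, called beads \cite{GK}. It is \emph{empty} if it has no beads. If $m$ is its mass measure, put
\[
\ip{u}{v}=\int uv\,dm,\qquad E(u,v)=\int u'v'\,dx,\qquad E(u)=E(u,u).
\]
A \emph{mode} is a pair $(\lambda,u)$ with $0\ne u\in H^1_0(I)$ and $E(u,\cdot)=\lambda\ip{u}{\cdot}$. The eigenvalues are positive and simple, and there are as many of them as beads. The eigenvalues of $BF$ are those of the string on $(0,2n)$ with masses $m_k=c_k/c$ at the points $k=1,\dots,n$.

We use three elementary facts. First, multiplying lengths by $a$ and masses by $b$ divides the eigenvalues by $ab$. Second, $\|u\|_\infty^2\le|I|E(u)$ on $H^1_0(I)$. By the min-max principle it follows that, if $r\ge0$ of the beads cut $I$ into open intervals $I_0,\dots,I_r$, then
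\begin{equation}\label{eq:minmax}
\lambda_{r+1}\ge\min_k\frac1{|I_k|\,m(I_k)}.
\end{equation}
Third, for a bead of mass $m_k$ at $x_k$,
\begin{equation}\label{eq:grad}
\frac{\partial\log\lambda}{\partial\log m_k}=-\frac{m_ku(x_k)^2}{\ip{u}{u}}\in[-1,0].
\end{equation}

Our string will have a bounded number of levels. A typical level puts $q$ beads between consecutive beads of the earlier levels. Each such group is lighter than its neighbours by a factor $K$, which costs a factor $\sqrt K$ in bandwidth per level. We must therefore take $K$ to be a very small power of $q$. The later levels then shift most eigenvalues of a given level by far more than their spacing, and cannot be treated by ordinary perturbation theory. The next section deals with this difficulty.

\section{Design of one level}
\label{sec:block}

The following lemma arranges $q$ beads so that their modes behave like those of a uniform chain, although the cells between the beads are loaded unequally. Unequal loads will be needed to keep nearby cells out of resonance. In view of \eqref{eq:grad}, part (c) says that the $q$ masses control the $q$ lowest eigenvalues.

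\begin{lemma}\label{lem:block}
For every integer $P\ge2$ there is $\kappa_0>0$ such that the following holds, with all constants depending only on $P$. Let $S$ be a string of unit length and unit mass, and let $q\ge1$, $0<\kappa\le\kappa_0$ and $\beta_0,\dots,\beta_P\in[1,2]$. For $k\le q$ let $\chi(k)\in\{1,\dots,P\}$ be congruent to $k$ modulo $P$, and put $\chi(q+1)=0$ and $Q=2q+1$.

There is a string on $(x_0,x_{q+1})$ with beads of masses $M_k\asymp1$ at $x_1<\dots<x_q$, in which each cell $(x_{k-1},x_k)$ has length $\asymp1$ and is a rescaled copy of $S$ with length times mass equal to $\kappa/\beta_{\chi(k)}$. Its $q$ lowest modes $(\lambda_j,v_j)$ can be scaled so that:
\begin{itemize}
\item[(a)] $\lambda_j\asymp(j/q)^2$ and $|\lambda_j-\lambda_{j'}|\asymp q^{-2}|j-j'|\min(j+j',Q-j-j')$;
\item[(b)] $\|v_j\|_\infty\le C$, $\ip{v_j}{v_j}\asymp q$, and $|\ip{g}{v_j}|\le C(q/j)\|g\|_\infty$ for affine $g$;
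\item[(c)] every $X=\sum_{j\le q}\gamma_jv_j^2$ satisfies $\max_j|\gamma_j|+\|X\|_\infty\le C\max_{1\le k\le q}|X(x_k)|$.
\end{itemize}
The same conclusions hold for empty cells, with $M_k=1$, $x_k=k$ for $k\le q$, and $x_{q+1}=q+\frac12$.
\end{lemma}

\begin{proof}
\emph{Step 1: closing the spectral gaps.} Consider first an infinite $P$-periodic arrangement with cell lengths $l_k$ and masses $M_k$ near $1$. Let $\mathcal T(\lambda)$ be the transfer matrix of $(u,u')$ from $x_0+$ to $x_P+$ for the equation $-u''=\lambda um$. By the Volterra series, the transfer matrix of $S$ at a complex parameter $|z|\le1$ is $\smallmat{1&1\\0&1}+O(z)$, uniformly in $S$. Hence, for $|\lambda|\le20$, the matrix $\mathcal T$ and its first derivatives in $(l,M,\lambda)$ are within $O(\kappa)$ of their values for empty cells.

Call \emph{bare} the chain with empty cells and $l_k=M_k=1$. At $\lambda=4\sin^2(t/2)$ it has the solution $u(x_k)=e^{\ii kt}$. Its transfer matrix equals $(-1)^\nu I$ at $t=\nu\pi/P$, for $1\le\nu<P$. We claim that the map
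\[
(l,M,z_1,\dots,z_{P-1})\longmapsto(\mathcal T(z_\nu))_\nu\in SL_2(\RR)^{P-1}
\]
for empty cells is a submersion at these values.

A variation of $\mathcal T$ is equivalent to the symmetric form $(\delta u\,v'-\delta u'\,v)(x_P+)$ on solutions $u,v$ with fixed initial data. By constancy of the Wronskian this form equals
\[
\sum_{k=1}^P\Big(\delta l_k\,(u'v')(x_k-)+\delta(\lambda M_k)\,(uv)(x_k)\Big).
\]
Take $u(x_k)=e^{\ii kt}$ with $t=\nu\pi/P$. The values of the form at $(u,u)$ and $(u,\bar u)$ are
\[
z_\nu\sum_{k=1}^P\big(\delta M_ke^{2\ii kt}-\delta l_ke^{\ii(2k-1)t}\big)
\quad\text{and}\quad
P\,\delta z_\nu+z_\nu\sum_{k=1}^P(\delta l_k+\delta M_k).
\]
The sums on the left are the Fourier coefficients of orders $1,\dots,P-1$ of an arbitrary real vector of length $2P$, so they take arbitrary complex values. The expressions on the right can then be adjusted with $\delta z_\nu$. This proves the claim.

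By the implicit function theorem, we can change $l,M,z$ by $O(\kappa)$ so that the loaded chain satisfies $\mathcal T(z_\nu)=(-1)^\nu I$ for all $\nu$. We fix these values.

\emph{Step 2: a Floquet solution.} Let $\Delta=\frac12\operatorname{tr}\mathcal T$ and $\Pi(\lambda)=\prod_\nu(z_\nu-\lambda)$. By Step 1, the traceless matrix $R=(\mathcal T-\Delta I)/\Pi$ is polynomial in $\lambda$. Comparison with the bare chain on $|\lambda|=20$ and the maximum principle give
\[
R=\smallmat{\lambda/2&1\\-\lambda&-\lambda/2}+O(\kappa),\qquad|\lambda|\le20.
\]
Since $\mathcal T(0)$ is upper triangular with unit diagonal, $R_{11}$ and $\det R$ vanish at $0$. The only other zero of $\det R$ in the disc is a real point $\lambda_*=4+O(\kappa)$. Put $\lambda=\lambda_*\sin^2(t/2)$, with $|\operatorname{Im}t|\le2$. Then $\det R=(w\sin t)^2$, where $w=1+O(\kappa)$ is analytic in $\lambda$ and real for real $\lambda$. The vector
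\begin{equation}\label{eq:init}
\Big(1,\ \frac{\ii w\sin t-R_{11}}{R_{12}}\Big)=(1,\ e^{\ii t}-1)+O(\kappa)
\end{equation}
is an eigenvector of $\mathcal T$ with eigenvalue
\[
\Delta+\ii\Pi w\sin t=e^{\ii Pt}(1+O(\kappa))=:e^{\ii P\theta(t)}.
\]
This eigenvalue is inverted by $t\mapsto-t$ and has modulus one for real $t$. So $\theta(t)-t=O(\kappa)$ is analytic, odd, $2\pi$-periodic and real on the real axis. We may therefore use $\theta$ as the variable. For the rest of the proof, $O(1)$ and $O(\kappa)$ bounds on functions of $\theta$ refer to $2\pi$-periodic analytic functions on the strip $|\operatorname{Im}\theta|\le1$.

Let $\psi(x,\theta)$ be the solution with initial data \eqref{eq:init}. Then $\psi(x,0)=1$, and $\psi(x,-\theta)=\overline{\psi(x,\theta)}$ for real $\theta$. The vector $e^{-\ii k\theta}(\psi,\psi')(x_k+)$ is $P$-periodic in $k$. It therefore equals $(1,e^{\ii\theta}-1)+O(\kappa)$ for \emph{all} $k$.

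\emph{Step 3: the last cell.} Keep the periodic arrangement up to and including the bead at $x_q$, and continue $\psi$ through a last cell of length $l$ near $\frac12$. For $0\le k\le q$ and $x_k\le x\le x_{k+1}$ we have
\begin{equation}\label{eq:A}
\psi(x,\theta)=e^{\ii k\theta}A_k(x,\theta),\qquad A_k,\ \partial_xA_k=O(1),\qquad A_k(x_k,\theta)=1+O(\kappa).
\end{equation}
Moreover $A_q(x_{q+1},\theta)=1+l(e^{\ii\theta}-1)+O(\kappa)$, and this is real at $\theta=\pi$. Choose $l=\frac12+O(\kappa)$ so that it vanishes there. Dividing by $1+e^{\ii\theta}$ and using the maximum principle, we get
\[
\psi(x_{q+1},\theta)=\cos(\theta/2)\,e^{\ii Q\theta/2}\zeta(\theta),\qquad\zeta=1+O(\kappa).
\]
Define $\varphi=O(\kappa)$ by $e^{\ii\varphi(\theta)}=\zeta(\theta)/\zeta(-\theta)$. It is odd, and real on the real axis. For $0\le j\le q$ let $\theta_j\in[0,\pi)$ solve
\begin{equation}\label{eq:quant}
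Q\theta_j+\varphi(\theta_j)=2\pi j,
\end{equation}
so that $\theta_0=0$ and $\theta_j=(2\pi j+O(\kappa))/Q$. For $j\ge1$, the function $v_j=\operatorname{Im}\psi(\cdot,\theta_j)$ vanishes at both ends and is bounded. Also $v_j(x_k)=\sin(2\pi jk/Q)+O(\kappa)$, whence $\ip{v_j}{v_j}\asymp q$. We have found $q$ distinct eigenvalues below $\lambda_*$. They are the lowest ones, because $\lambda_{q+1}\ge1/\kappa$ by \eqref{eq:minmax}.

The map $\theta\mapsto t$ is a bijection of $[0,\pi]$ with derivative $1+O(\kappa)$. Writing $t_j=t(\theta_j)$, we obtain (a) from $\lambda_j=\lambda_*\sin^2(t_j/2)$ and
\[
\lambda_j-\lambda_{j'}=\lambda_*\sin\frac{t_j+t_{j'}}2\,\sin\frac{t_j-t_{j'}}2 .
\]
Since $\partial_xA_k$ vanishes at $\theta=0$, we have $|v_j'|\le C\theta_j$. For affine $g$ we have $\lambda_j\ip{g}{v_j}=(gv_j')(x_0)-(gv_j')(x_{q+1})$. This completes (b).

\emph{Step 4: the sampling inequality.} Define
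\begin{gather*}
\mathcal Y(G)=\tfrac12\sum_{j=1}^q\gamma_j\big(G(\theta_j)+G(-\theta_j)\big),\\
Y(\nu)=\mathcal Y(e^{\ii\nu\theta}),\qquad \|Y\|=\sup_{\nu\in\mathbb Z}2^{-|\nu|/Q}|Y(\nu)|.
\end{gather*}
The sequence $Y$ is even and bounded. If $|G|\le1$ on the strip, the $k$th Fourier coefficient of $G$ is at most $e^{-|k|}$ in modulus. Consequently
\begin{equation}\label{eq:mult}
|\mathcal Y(e^{\ii\nu\theta}G)|\le C\,2^{|\nu|/Q}\|Y\|.
\end{equation}
For $x_k\le x\le x_{k+1}$,
\[
2X(x)=\mathcal Y\big(A_k(x,\theta)A_k(x,-\theta)-e^{2\ii k\theta}A_k(x,\theta)^2\big).
\]
By \eqref{eq:A} and \eqref{eq:mult}, it follows that $\|X\|_\infty\le C\|Y\|$ and
\begin{equation}\label{eq:even}
2X(x_k)=Y(0)-Y(2k)+O(\kappa)\|Y\|,\qquad0\le k\le q.
\end{equation}
By \eqref{eq:quant}, $e^{\ii Q\theta}=e^{-\ii\varphi(\theta)}$ at all the points $\pm\theta_j$. Hence
\begin{equation}\label{eq:period}
Y(\nu+Q)=Y(\nu)+O(\kappa)\,2^{|\nu|/Q}\|Y\|.
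\end{equation}
Let $X_*=\max_k|X(x_k)|$. Equation \eqref{eq:even} controls the even indices in $[0,Q]$. Because $Q$ is odd, \eqref{eq:period} with $\nu=-2k$ controls the odd ones. Thus
\begin{equation}\label{eq:osc}
|Y(\nu)-Y(0)|\le2X_*+C\kappa\|Y\|,\qquad0\le\nu\le Q.
\end{equation}

For $0\le j\le q$, the maximum principle gives
\[
G_j(\theta):=\frac{e^{\ii Q\theta}-e^{-\ii\varphi(\theta)}}{e^{\ii\theta}-e^{\ii\theta_j}}
=\sum_{\nu=0}^{Q-1}e^{\ii(Q-1-\nu)\theta_j}e^{\ii\nu\theta}+O(\kappa).
\]
This function vanishes at all the points $\pm\theta_{j'}$ other than $\theta_j$, and $|G_j(\theta_j)|=Q+O(\kappa)$. Applying $\mathcal Y$ with $j\ge1$ gives $|\gamma_j|\le C\|Y\|$. Applying it with $j=0$ gives $\sum_{\nu=0}^{Q-1}Y(\nu)=O(\kappa)\|Y\|$. Together with \eqref{eq:osc}, this yields $|Y(\nu)|\le4X_*+C\kappa\|Y\|$ for $0\le\nu\le Q$. For $\nu>Q$, equation \eqref{eq:period} gives $2^{-\nu/Q}|Y(\nu)|\le(\frac12+C\kappa)\|Y\|$. For small $\kappa_0$ we conclude that $\|Y\|\le CX_*$, which proves (c).

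For empty cells the same proof applies to the bare chain, with all $O(\kappa)$ terms equal to zero.
\end{proof}

\section{Multiscale design}
\label{sec:multi}

Fix an integer $h\ge200$ and let $n$ be large in terms of $h$. From now on implied constants may depend on $h$. Choose an integer $q$ and define $K$ and $p$ by
\[
|q-n^{1/(h+7)}|\le1,\quad q+1\equiv n\ (\mathrm{mod}\ 2),\quad K=q^{1/h},\quad p=25h(h+7).
\]
Then $K$ exceeds every fixed power of $\log n$, and $K^{p/2}\ge n^{12}$.

\subsection{Admissible strings}

Consider a string on $(0,2n)$ with at most $n$ beads, partitioned into nonempty \emph{levels} $0,1,\dots,s_0$, where $s_0\le h+2$. A \emph{block of level $s$} is a component of $(0,2n)$ with the beads of levels less than $s$ removed. We regard it as a string with fixed ends. Its beads of level $s$ are called \emph{principal}. If there are $r$ of them, its $r$ lowest modes are also called principal. The \emph{distance} between two blocks of level $s$ is the difference of their positions in the left-to-right list of all such blocks, empty ones included.

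\begin{defi}
The string is \emph{admissible} if there are scales $L_s,\mu_s>0$ and $r_s\ge1$ with $\mu_{s+1}\lesssim\mu_s/(Kr_s)$ such that every nonempty block of level $s$ has the following properties, in units where $L_s$ is the unit of length and $\mu_s$ the unit of mass.
\begin{itemize}
\item[(A1)] It has $r\approx r_s$ principal beads. They have masses $\approx1/r$ and cut it into intervals of length $\approx1/r$.
\item[(A2)] Its principal modes, normalized by $\ip{u_j}{u_j}=1$, satisfy $\lambda_j\approx j^2$, $\|u_j\|_\infty\lesssim1$, and $|\ip{g}{u_j}|\lesssim\|g\|_\infty/j$ for affine $g$.
\item[(A3)] Every $X=\sum_{j\le r}\gamma_ju_j^2$ satisfies $\max|\gamma_j|+\|X\|_\infty\lesssim\max|X(x)|$, where the last maximum is over the principal beads.
\item[(A4)] $\sum|\lambda_a-\lambda_{a'}|^{-1}\lesssim1$, where $a$ runs over its principal modes and $a'\ne a$ over the principal modes of the blocks of level $s$ at distance at most $p$, itself included.
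\end{itemize}
\end{defi}

Admissibility is thus a property of a family of strings as $n\to\infty$, with uniform constants. We call the units above \emph{level units}. We record some consequences of (A1), all in level units. A nonempty block has length and mass $\approx1$, and its nonprincipal beads have total mass $\lesssim1/K$. An empty block has length $\gtrsim1$. The beads of earlier levels have mass $\gtrsim K$. Finally, by \eqref{eq:minmax},
\begin{equation}\label{eq:gap}
\lambda\gtrsim Kr_s^2
\end{equation}
for every nonprincipal eigenvalue of a block of level $s$, and for every eigenvalue of a block of a later level.

\begin{lemma}\label{lem:stable}
Take an admissible string and $\eta>0$ with $\eta r_s^6\lesssim1/q$ for all $s\le s_0$. Properties (A1)--(A4) persist at these levels under the following operations:
\begin{itemize}
\item[(i)] moving the beads by a piecewise affine homeomorphism of $[0,2n]$ with slopes $1+O(\eta)$;
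\item[(ii)] multiplying the masses by factors $1+O(\eta)$;
\item[(iii)] inserting beads of a new level in the nonempty blocks of level $s_0$, with total mass $\lesssim\eta\mu_{s_0}$ in each.
\end{itemize}
\end{lemma}

\begin{proof}
Property (A1) is clear. Fix a nonempty block, use level units, and pull the perturbed block back to the original interval. Both quadratic forms on $H_0^1$ change by $\lesssim\eta E$. So the compact self-adjoint operator on $(H^1_0,E)$ whose nonzero eigenvalues are the $1/\lambda_j$ changes by $\lesssim\eta$ in norm, after conjugation by an operator at distance $\lesssim\eta$ from the identity.

By (A2), (A4) and \eqref{eq:gap}, each principal $1/\lambda_j$ is at distance $\gtrsim r^{-4}$ from the rest of the spectrum. Hence $\lambda_j$ moves by $\lesssim\eta r^4$. The eigenfunction of unit energy moves by $\lesssim\eta r^4$ in the energy norm, so $u_j$ moves by $\lesssim\eta r^5\lesssim1/(qr)$ in the uniform norm. The pullback of an affine function $g$ is within $O(\eta)\|g\|_\infty$ of an affine function. These bounds preserve (A2) and (A4). The function $X$ in (A3) changes by $\lesssim q^{-1}\max|\gamma_j|$, which can be absorbed in the left-hand side.
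\end{proof}

\begin{lemma}\label{lem:detune}
Let $a_j\approx j^2$ and $b_j\approx j^2$ be two lists of at most $n$ numbers. Then $\sum_{j,j'}|\beta a_j-b_{j'}|^{-1}\lesssim1$ for all $\beta\in[1,2]$ outside a set of measure at most $2/\log n$.
\end{lemma}

\begin{proof}
Some denominator is smaller than $n^{-3}$ only on a set of measure $\lesssim1/n$. Distinguishing whether or not $b_{j'}\ge4a_j$, we find
\[
\int_1^2\min\big(n^3,|\beta a_j-b_{j'}|^{-1}\big)\,d\beta\lesssim\frac1{j^2+j'^2}.
\]
The sum of these bounds is $\lesssim1$. Now apply Markov's inequality.
\end{proof}

\subsection{An admissible string with equally spaced beads}

\begin{proposition}\label{prop:base}
For any $\mu_0>0$ there is an admissible string with levels $0,\dots,h+2$ whose beads are exactly at $1,\dots,n$. Its scales satisfy $r_s\le q^7$, its total mass is $\approx\mu_0$, and its smallest mass is $\approx\mu_0/(nq^{58})$.
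\end{proposition}

\begin{proof}
We use the following scales.
\[
\begin{array}{c|cccc}
&s=0&1\le s\le h&s=h+1&s=h+2\\\hline
L_s&n&nq^{1-s}&q^7&1\\
r_s&1&q&q^7&1\\
\mu_s/\mu_0&1&K^{-s}q^{1-s}&q^{-h-8}&q^{-h-65}
\end{array}
\]
Note that $\mu_h=q^{-h}\mu_0$ and $\mu_{h+2}\asymp\mu_0/(nq^{58})$.

\emph{Levels $1,\dots,h$.} Let $S_h$ be the string of Lemma~\ref{lem:block} with empty cells. For $s=h-1,\dots,1$, obtain $S_s$ from that lemma with $S=S_{s+1}$, $P=p+1$ and $\kappa=1/K$. Each $S_s$ is rescaled to unit length and mass, and its $q$ new beads are given level $s$. Every block of level $s$ will be a rescaled copy of $S_s$. Lemma~\ref{lem:block} gives (A1)--(A3). It also gives the part of (A4) that concerns a single block, since
\[
\sum_{j\ne j'}\frac1{|j-j'|\min(j+j',Q-j-j')}=O(\log^2q).
\]

We obtain the rest of (A4) by choosing the numbers $\beta_0,\dots,\beta_P$ when $S_s$ is formed. Consider two distinct blocks of $S_s$ of the same level $s'>s$, at distance at most $p$. If they lie in the same copy of $S_{s+1}$, the bound is inherited from $S_{s+1}$. Otherwise their cells have different values of $\chi$, and each of the two blocks is among the first $p$ or the last $p$ of its level in its cell. The eigenvalues of a block in cell $k$ are $K\beta_{\chi(k)}$ times those of the corresponding block of $S_{s+1}$. There are therefore only $O(1)$ different conditions, each involving two different $\beta$'s. Lemma~\ref{lem:detune} allows us to choose $\beta_0,\dots,\beta_P$ one after another so that all of them hold.

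\emph{Level $0$.} Place $S_1$ on $(0,n)$ with total mass $\mu_1$, and put a bead of mass $\mu_0$ at $n$. In level units, \eqref{eq:minmax} and a tent test function give $\lambda_1\approx1$ for the whole string. Hence $\|u_1\|_\infty\lesssim1$. The other beads have total mass $1/K$, so $u_1^2\gtrsim1$ at the new bead. This gives (A1)--(A4) at level $0$.

\emph{Rounding.} There are now $(q+1)^h$ beads, and they cut $(0,n)$ into intervals of length $\asymp q^7$. Move the $k$th bead by at most $1$ to an integer with the parity of $k$. The last bead stays at $n$, by the choice of the parity of $q$. Lemma~\ref{lem:stable} applies with $\eta=q^{-7}$. Each of these intervals now has the form $(y,y+2r+1)$, with $y,r$ integers and $r\asymp q^7$.

\emph{Level $h+1$.} In each such interval put beads of a common mass $\mu_{h+1}/(\beta q^7)$ at $y+2,y+4,\dots,y+2r$. This is a rescaled string of Lemma~\ref{lem:block} with empty cells, with $r$ in place of $q$. Choose the factors $\beta\in[1,2]$ from left to right by Lemma~\ref{lem:detune} to ensure (A4). The earlier levels keep their properties by Lemma~\ref{lem:stable} with $\eta=q^{-7}$.

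\emph{Level $h+2$.} Put beads of mass $\mu_{h+2}/\beta$ at the remaining points $y+1,y+3,\dots,y+2r-1$. Each is alone in a block of length $2$, so (A1)--(A3) are immediate. Choose a separate $\beta$ for each bead by Lemma~\ref{lem:detune}, and apply Lemma~\ref{lem:stable} with $\eta=q^{-50}$.
\end{proof}

From now on the positions are fixed and the unknown is $\xi=(\log m_k)_{k\le n}$. Let $\xi^0$ be given by Proposition~\ref{prop:base}, and put
\[
\eta=q^{-50},\qquad\mathcal B=\{\xi:\|\xi-\xi^0\|_\infty\le2\eta\}.
\]
By Lemma~\ref{lem:stable}, all strings in $\mathcal B$ are admissible with uniform constants.

\subsection{Local eigenvalues and sensitivity analysis}

Distant blocks may have equal eigenvalues, so we do not attempt to follow the eigenfunctions of the whole string. Instead we attach an eigenvalue of a shorter string to each principal mode. The \emph{window} of a block is the string formed by the blocks of its level at distance at most $p$ and the beads that separate them. Functions on a block or a window are extended by zero.

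\begin{lemma}\label{lem:window}
Fix a nonempty block and use level units. For each of its principal modes $(\lambda_j,u_j)$, its window has a mode $(\tilde\lambda_j,\tilde u_j)$ with the following properties, uniformly on $\mathcal B$.
\begin{itemize}
\item[(a)] $|\tilde\lambda_j-\lambda_j|\lesssim1/K$, and $\tilde\lambda_j$ is an analytic function of $\xi$.
\item[(b)] The functions $U_j=\tilde u_j^2/\ip{\tilde u_j}{\tilde u_j}$ satisfy $\sum_j\|U_j-u_j^2\|_\infty\lesssim1/K$.
\item[(c)] The whole string has an eigenvalue $\lambda$ with $|\log\lambda-\log\tilde\lambda_j|\le n^{-9}$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $j$, and let $a$ run over all the other normalized modes of all the blocks in the window. Put
\[
\Sigma_j=\sum_{a\ \mathrm{principal}}|\lambda_a-\lambda_j|^{-1},
\]
so that $\sum_j\Sigma_j\lesssim1$ by (A4). Choose $d\approx1$, uniformly on $\mathcal B$, with $2d\le\lambda_j$ and $2d\le|\lambda_a-\lambda_j|$ for all $a$. We consider only $|\lambda-\lambda_j|\le d$. Then $\lambda\approx j^2$, and $\lambda_a\ge2\lambda$ for nonprincipal $a$.

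\emph{Reduction to the separating beads.} Let $\mathcal G$ be the space of continuous functions on the window that are affine on each block and vanish at its two ends. It is $E$-orthogonal to all block modes. Every eigenfunction of the window can be written uniquely as $\tilde u=y_ju_j+\sum_ay_au_a+g$ with $g\in\mathcal G$. The eigenvalue equation is equivalent to
\begin{gather}
y_a=\frac{\lambda\ip{g}{u_a}}{\lambda_a-\lambda},\qquad
D(g,f)=-y_j\ip{u_j}{f}\quad(f\in\mathcal G),\label{eq:schur}\\
(\lambda_j-\lambda)y_j=\lambda\ip{g}{u_j},\label{eq:scalar}
\end{gather}
where
\[
D(g,f)=\ip{g}{f}-\frac{E(g,f)}\lambda+\sum_a\frac{\lambda}{\lambda_a-\lambda}\ip{g}{u_a}\ip{f}{u_a}.
\]
In the basis of hat functions, $D$ is the diagonal matrix of the separating masses, which are $\gtrsim K$, plus a tridiagonal matrix with entries $\lesssim1$. Indeed, the nonprincipal terms are bounded by Bessel's inequality in each block. The principal terms are bounded using (A2) and
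\[
\frac{\lambda}{\lambda_a|\lambda_a-\lambda|}\le\frac1{\lambda_a}+\frac1{|\lambda_a-\lambda|}.
\]
So $D$ is invertible, an eigenfunction must have $y_j\neq0$, and we set $y_j=1$.

The right-hand side of the equation for $g$ has size $\lesssim1/j$ and is supported at the ends of the given block. The Neumann series gives
\begin{equation}\label{eq:decay}
|g(x)|\lesssim j^{-1}K^{-1-k/2}
\end{equation}
at a separating bead $x$ lying $k\ge0$ steps beyond the nearer end of that block. In particular $|\ip{g}{u_j}|\lesssim1/(Kj^2)$. The right-hand side of \eqref{eq:scalar} is thus continuous in $\lambda$ and of size $\lesssim1/K$. By the intermediate value theorem, \eqref{eq:scalar} has a solution $\tilde\lambda_j$ with $|\tilde\lambda_j-\lambda_j|\lesssim1/K$.

\emph{Uniform bounds.} We claim that on every block $I$ of the window
\begin{equation}\label{eq:local}
\sup_I|\tilde u_j-u_j|\lesssim(1+j\Sigma_j)\sup_I|g|.
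\end{equation}
This is clear if $I$ is empty. Otherwise the estimate is linear in $g$, so we prove it for $\sup_I|g|=1$. By (A2), the principal modes contribute
\[
\lesssim\sum_{a\ \mathrm{principal}}\frac{\lambda}{\sqrt{\lambda_a}\,|\lambda_a-\lambda|}
\le\sum_{a\ \mathrm{principal}}\Big(\frac{\sqrt\lambda}{|\lambda_a-\lambda|}+\frac1{\sqrt{\lambda_a}}\Big)\lesssim j\Sigma_j+1.
\]
Let $\rho$ be the contribution of the nonprincipal modes of $I$, and let $r$ be the number of its principal beads. Let $g_0$ agree with $g$ between the first and last principal beads and fall linearly to zero at the ends of $I$. By (A1), $E(g_0)\lesssim r$ and $\int_I(g-g_0)^2dm\lesssim1/r$. Bessel's inequality and \eqref{eq:gap} give, for the sum over the nonprincipal modes of $I$,
\[
\sum\ip{g}{u_a}^2\lesssim\frac1r+\frac{E(g_0)}{Kr^2}\lesssim\frac1r.
\]
Since $\lambda_a\ge2\lambda$, it follows from \eqref{eq:schur} that $\ip{\rho}{\rho}\lesssim1/r$ and $E(\rho)\lesssim\lambda/r\lesssim r$. The first bound gives $|\rho|\lesssim1$ at the principal beads. Every point of $I$ is at distance $\lesssim1/r$ from one of them, so the second bound gives $|\rho|\lesssim1$ throughout $I$. This proves \eqref{eq:local}.

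Put $e_j=K^{-1}(j^{-1}+\Sigma_j)$, so that $\sum_je_j\lesssim1/K$. By \eqref{eq:decay} and \eqref{eq:local}, $\|\tilde u_j-u_j\|_\infty\lesssim e_j$. The separating beads contribute at most $2D(g,g)=2|\ip{u_j}{g}|\lesssim e_j$ to $\ip{\tilde u_j}{\tilde u_j}$. Therefore $|\ip{\tilde u_j}{\tilde u_j}-1|\lesssim e_j$, and (b) follows.

These estimates apply to every eigenvalue of the window within $d$ of $\lambda_j$. They show that its eigenfunction is within $o(1)$ of $u_j$ in $L^2(m)$. Two such functions cannot be orthogonal, so $\tilde\lambda_j$ is the only such eigenvalue. It is simple and lies within $o(d)$ of $\lambda_j$, so it depends analytically on $\xi$. This proves (a).

\emph{The whole string.} The extension of $\tilde u_j$ by zero satisfies the eigenvalue equation except at those ends of the window that are beads. The block next to such an end is at distance $p$. On it $|\tilde u_j|\lesssim K^{-p/2}\le n^{-12}$, by \eqref{eq:decay} and \eqref{eq:local}. Since $\tilde\lambda_j\lesssim n^2$, the equation gives $|\tilde u_j'|\lesssim n^{-10}$ there. The residual of the eigenvalue equation therefore has norm $\lesssim n^{-10}$ in $L^2(m)$. As $\tilde\lambda_j\gtrsim1$, the spectral theorem gives (c).
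\end{proof}

Let $N_s$ be the number of beads of level $s$. It is also the number of principal modes of that level. We index the principal modes of all levels by $a$, write $s(a)$ for the level of $a$, and define
\[
\Phi:\mathcal B\to\RR^n,\qquad\Phi_a=\log\tilde\lambda_a,
\]
where $\tilde\lambda_a$ is now taken in the original units.

\begin{proposition}\label{prop:inverse}
Let $0\le s_1\le h+2$. At every point of $\mathcal B$, every variation $\dot m$ of the masses of levels at most $s_1$ satisfies
\begin{equation}\label{eq:inverse}
\sum_k|\dot m_k|\lesssim\sum_{s(a)\le s_1}\mu_{s(a)}|\dot\Phi_a|.
\end{equation}
In particular, the square Jacobian matrix of the $\Phi_a$ of these levels with respect to these masses is invertible.
\end{proposition}

\begin{proof}
By \eqref{eq:grad}, $\partial\Phi_a/\partial m_k=-U_a(k)/\mu_{s(a)}$. Suppose that $X=\sum_{s(a)\le s_1}\gamma_aU_a$ satisfies $|X|\le1$ at all beads of levels at most $s_1$. Put
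\[
X_s=\sum_{s(a)=s}\gamma_au_a^2,\qquad\Gamma_s=\max_{s(a)=s}|\gamma_a|+\|X_s\|_\infty,\qquad\Gamma=\sum_{s\le s_1}\Gamma_s.
\]
A point lies in at most $2p+1$ windows of each level. So Lemma~\ref{lem:window}(b) gives $\|X-\sum_sX_s\|_\infty\lesssim\Gamma/K$. At a bead of level $s$, the functions $X_{s'}$ with $s'>s$ vanish. Applying (A3) in each block of level $s$, we obtain
\[
\Gamma_s\lesssim1+\Gamma/K+\sum_{s'<s}\Gamma_{s'}.
\]
The number of levels is bounded, so induction on $s$ gives $\Gamma\lesssim1+\Gamma/K$. Hence $\Gamma\lesssim1$.

It follows that the square matrix $(U_a(k))$ is invertible. We can therefore choose $\gamma$ with $X(k)=\operatorname{sign}\dot m_k$ at these beads, and then $|\gamma_a|\lesssim1$. Finally,
\[
\sum_k|\dot m_k|=\sum_kX(k)\dot m_k=-\sum_a\gamma_a\mu_{s(a)}\dot\Phi_a,
\]
which proves \eqref{eq:inverse}.
\end{proof}

\section{Proofs of the theorems}
\label{sec:proofs}

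\subsection{Spreading the local eigenvalues}

Many blocks of our string are nearly identical, whereas the final eigenvalues must be distinct points of a discrete set. We first remove this clustering.

\begin{lemma}\label{lem:spread}
There is $\xi^1$ with $\|\xi^1-\xi^0\|_\infty\le\eta$ and the following property. For each level $s$ there are numbers $y_a$, indexed by the modes with $s(a)=s$, that are pairwise at least $q^{-58}/N_s$ apart and satisfy
\[
\sum_{s(a)=s}|y_a-\Phi_a(\xi^1)|\le1 .
\]
\end{lemma}

\begin{proof}
For each nonempty block $I$ of each level, multiply its principal masses by $e^{t_I}$, where the $t_I$ are independent and uniform on $[0,\eta]$. Let $a$ be a principal mode of $I$. In level units the nonprincipal beads of $I$ have total mass $\lesssim1/K$. So (A2), Lemma~\ref{lem:window}(b) and \eqref{eq:grad} give $\partial\Phi_a/\partial t_I\le-\frac12$. Conditionally on all the other variables, $\Phi_a$ therefore has density at most $2/\eta$.

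Fix $s$ and condition on the variables of the other levels. Classify the modes of level $s$ by their index $j$ and by the position of their block modulo $2p+1$. There are $O(q^7)$ classes. Within a class the windows are disjoint, so the $\Phi_a$ are independent. The probability that a given interval $[\nu/N_s,(\nu+1)/N_s)$, $\nu\in\mathbb Z$, contains at least $k=15q^{50}$ values from a given class is at most
\[
(2/\eta)^k/k!\le e^{-k}.
\]
By (A2), only $O(n\log n)$ of these intervals can be occupied. A union bound gives an outcome in which, for every $s$, each interval contains at most $q^{58}$ values of level $s$. Move these values, within their interval, to distinct multiples of $q^{-58}/N_s$. Each moves by at most $1/N_s$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

Take $h\ge\max(200,200/\varepsilon)$ and $\mu_0=q^{-255}/n$. By Proposition~\ref{prop:base}, every string in $\mathcal B$ has smallest mass $\approx n^{-2}q^{-313}$. Since $\|B\|\le4$, its eigenvalues satisfy
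\[
\sqrt\lambda\le nq^{157}\le n^{1+\varepsilon}.
\]
It thus suffices to find a string in $\mathcal B$ whose eigenvalues all have their logarithms in $\mathcal L=\{2\log\omega:\omega\in\Omega\}$.

There are $\approx N_s/r_s$ disjoint nonempty blocks of level $s$. Hence $L_s\lesssim nr_s/N_s$ and $\mu_s\lesssim\mu_0r_s/N_s$. For $s(a)=s$ this gives
\[
e^{\Phi_a}\gtrsim\frac1{L_s\mu_s}\gtrsim q^{241}N_s^2.
\]
By the hypothesis on $\Omega$, the set $\mathcal L$ therefore meets every interval of length
\[
g_s=q^{-120}/N_s
\]
that lies within distance $1$ of such a value $\Phi_a$.

\emph{Assigning the local eigenvalues.} Start from $\xi^1$ and treat the levels in the order $s=0,1,\dots,h+2$. Stage $s$ will move the values $\Phi_a$ of level $s$ into $\mathcal L$, keep those of the earlier levels fixed, and change $\xi$ by $\lesssim q^{-55}$ in the $1$-norm. These changes add up to $o(\eta)$, so we remain well inside $\mathcal B$.

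Assume that the stages before $s$ have been completed. By \eqref{eq:grad}, each coordinate of $\xi$ affects the values of level $s$ with derivatives of modulus at most $1$. It affects only $O(q^7)$ of them, namely those whose window contains the bead. So these values have moved by at most $1$ in total. Let $z_1\le\dots\le z_{N_s}$ be their current list, and let $y_1<\dots<y_{N_s}$ be the numbers from Lemma~\ref{lem:spread}. Sorting does not increase the $1$-distance between two lists, so $\sum_j|z_j-y_j|\le2$.

Set $\rho=2q^{-62}$ and $w_j=(1-\rho)z_j+\rho y_j$. Then $w_{j+1}-w_j\ge2g_s$. Choose targets $\tau_j\in\mathcal L\cap[w_j,w_j+g_s]$. They are at least $g_s$ apart, and
\[
\sum_j|\tau_j-z_j|\le2\rho+N_sg_s\le5q^{-62}.
\]
Let the values of level $s$ travel along the segment from $z$ to $\tau$ in unit time, while those of the earlier levels stay fixed. By Proposition~\ref{prop:inverse}, this defines a differential equation for the masses of levels at most $s$, the other masses being held constant. The masses that move are all $\gtrsim\mu_s/r_s$, so \eqref{eq:inverse} gives
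\[
\|\dot\xi\|_1\lesssim r_s\,q^{-62}\le q^{-55}
\]
as long as $\xi\in\mathcal B$. The solution therefore exists up to time $1$, which completes the stage.

After the last stage we have a point $\xi^*$ with $\|\xi^*-\xi^0\|_\infty\le\frac32\eta$ and $\tau:=\Phi(\xi^*)\in\mathcal L^n$. The coordinates of $\tau$ are pairwise at least $n^{-2}$ apart. Within a level this holds because $g_s\ge n^{-2}$. Between levels it follows from (A2) and \eqref{eq:gap}.

\emph{Assigning the true eigenvalues.} Let $\mathcal C=\{y:\|y-\tau\|_\infty\le n^{-8}\}$. With all masses free, \eqref{eq:inverse} gives $\|\dot\xi\|_1\lesssim nq^{58}\|\dot\Phi\|_1$, and so $\|\dot\xi\|_1\le n^2\|\dot\Phi\|_1$. The segment from $\tau$ to any $y\in\mathcal C$ thus lifts to a path from $\xi^*$ of length at most $n^{-5}=o(\eta)$. Its endpoint $\Psi(y)\in\mathcal B$ depends continuously on $y$ and satisfies $\Phi(\Psi(y))=y$.

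By Lemma~\ref{lem:window}(c), each of the $n$ disjoint intervals $[y_a-n^{-9},y_a+n^{-9}]$ contains the logarithm $\Theta_a(y)$ of an eigenvalue of the string $\Psi(y)$. These numbers account for the whole spectrum. They are ordered in the same way as the $\tau_a$, so $\Theta$ is continuous. The map
\[
y\longmapsto\tau+y-\Theta(y)
\]
sends $\mathcal C$ into itself, and by Brouwer's theorem it has a fixed point. At that point $\Theta(y)=\tau\in\mathcal L^n$. The masses of the string $\Psi(y)$ give the required matrix $F=\diag(1/m_1,\dots,1/m_n)$. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

Suppose that the theorem is false. Then there are designs, along a sequence $n\to\infty$, with $\alpha_n=2(n+d)$ and $d=o(n)$. Their eigenvalues $\lambda_j=\alpha_j^2-1$ satisfy
\[
4j^2-1\le\lambda_j\le4(j+d)^2.
\]
We have $\det B=2$ and $(B^{-1})_{jk}=j(2n-k)/(2n)$ for $j\le k$. Put $z_k=k(2n-k)m_k$. The trace and determinant of $(BF)^{-1}$ give
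\begin{gather}
\frac1n\sum_kz_k=2\sum_j\frac1{\lambda_j}\le2\sum_{j=1}^\infty\frac1{4j^2-1}=1,\label{eq:trace}\\
\prod_kz_k=\frac{(2n)!}{\prod_j\lambda_j}\ge4^{-n}\binom{2n}{n}\binom{n+d}{d}^{-2}=e^{-o(n)}.\notag
\end{gather}
Hence the average of the nonnegative numbers $z_k-1-\log z_k$ tends to zero. For each $t>0$ there is $C_t$ with $|z-1|\le t+C_t(z-1-\log z)$ for all $z>0$. It follows that
\begin{equation}\label{eq:L1}
\frac1n\sum_k|z_k-1|\to0.
\end{equation}

We now compute $\sum_j\lambda_j^{-2}$ in two ways. By \eqref{eq:L1}, the termwise inequality in \eqref{eq:trace} is asymptotically an equality. So $\lambda_1\to3$, and
\[
\liminf\sum_j\lambda_j^{-2}\ge\frac19.
\]
On the other hand, with $\phi(x)=x/(2-x)$,
\[
\sum_j\lambda_j^{-2}=\sum_{j,k}m_jm_k\big((B^{-1})_{jk}\big)^2
=\frac1{4n^2}\sum_{j,k}z_jz_k\,\frac{\phi(\min(j,k)/n)}{\phi(\max(j,k)/n)}.
\]
The last quotient lies in $[0,1]$. By \eqref{eq:L1}, the sum converges to
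\[
\frac12\int_0^1\!\!\int_0^y\frac{\phi(x)}{\phi(y)}\,dx\,dy
=\frac{\pi^2}6-(\log2)^2+\log2-\frac74=0.1076\ldots<\frac19.
\]
This is a contradiction. \qed

\section{Conclusion and perspectives}
\label{sec:concl}

We have shown that the least bandwidth of an exact $n$-stage design satisfies
\[
(2+\delta)n\le\alpha^*(n)\le n^{1+o(1)}
\]
for large $n$. The lowest $n$ even harmonics cannot be used for a large generator, but tuning the parasitic capacitors alone achieves the same growth exponent.

The results are asymptotic. We have not optimized the powers of $q$, and the threshold $n_0$ given by the proof is far beyond the size of any practical generator. The main question left open is whether $\alpha^*(n)=O(n)$. Our construction loses in two places: the mass ratios between the levels, and the extra density of harmonics that keeps the corrections inside $\mathcal B$. A linear bound along these lines would have to remove both losses. It would also be useful to find an explicit sequence of even harmonics, of almost linear growth, that can be assigned for every $n$.

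\end{document}
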